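# The worst-case iteration count of distributed block coordinate descent with exact local solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed block coordinate descent (DBCD) method of Mahajan, Keerthi and Sundararajan trains $l_1$ regularized classifiers on $P$ nodes. Each node minimizes the true objective over its own features, and one Armijo line search combines the results. Its authors prove linear convergence for strongly convex losses and ask how the number of outer iterations depends on parameters such as $P$. We answer this for exact local solves over all local features, the default line search constants, and a proximal constant no larger than the smoothness constant. For a smooth loss with condition number $\kappa$, relative accuracy $\delta$ is reached in $O(\kappa^{3/2}\min\{P,\kappa\}^{1/2}\log(1/\delta))$ iterations. For every $P\ge5$ and all large $\kappa$, we construct a squared hinge classifier and a feature partition that need this many iterations from the zero vector. The lower bound also holds under greedy variable selection. Thus the worst case of DBCD is polynomially worse than that of the proximal gradient method, which needs $O(\kappa\log(1/\delta))$ iterations. For $P\le\kappa$, a factor $\sqrt{\kappa/P}$ is due to the line search test alone.

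**Keywords:** Distributed learning, $l_1$ regularization, line search, lower bounds

## 1. Introduction

When features are spread over a cluster, each outer iteration of a training method requires an expensive exchange of classifier outputs. Mahajan et al. (2014) therefore spend more local computation to obtain fewer outer iterations. Their DBCD method replaces the usual decoupled quadratic model by the objective itself, restricted to the features of one node. It keeps the Armijo rule that Tseng and Yun (2009) designed for quadratic models, and its convergence proof is a reduction to their theory. The resulting theorem gives a linear rate without quantifying it, and a complexity theory is left as future work.

The Armijo rule compares the decrease obtained with a decrease predicted from the gradient. For a quadratic model, this prediction is of the same order as the decrease of the model. For the true objective it can be far larger, and the rule may then reject good steps. *We determine, up to absolute constants, the worst-case cost of this mismatch for DBCD with exact solves over full blocks on five or more nodes.*

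Section 2 fixes the algorithm and lists our contributions. Section 3 reviews earlier bounds, and Section 4 explains the mechanism informally. Section 5 states the two bounds and gives the hard instance. Section 6 describes a line search with a better guarantee, and Section 7 concludes. The two theorems are proved in the appendix.

## 2. The algorithm

**Problem formulation.** We minimize
$$F(w)=f(w)+u(w),\qquad u(w)=\lambda\|w\|_1,\qquad w\in\mathbb R^m .$$
The loss $f$ is $\gamma$-strongly convex, its gradient $g$ is $L$-Lipschitz, and $\kappa=L/\gamma$. For a squared hinge classifier with examples $x_i$ and labels $c_i=\pm1$,
$$f(w)=\frac1n\sum_{i=1}^n\tfrac12(1-c_ix_i^Tw)_+^2,\qquad z_+=\max\{z,0\}.$$
The features are partitioned into given blocks $B_1,\dots,B_P$, one per node.

**One outer iteration.** Fix a proximal constant $\mu\ge0$. At $w=w^t$ the method does the following.

1. Node $p$ computes the exact minimizer $d_p$ of $F(w+e)+\frac\mu2\|e\|^2$ over vectors $e$ supported on $B_p$. Let $d=\sum_pd_p$.
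2. The predicted decrease is $\Delta=-g(w)^Td+u(w)-u(w+d)$.
3. With $\sigma=0.01$, the step $\alpha_t$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$F(w+\alpha d)\le F(w)-\sigma\alpha\Delta. \tag{1}$$
4. The next iterate is $w^{t+1}=w+\alpha_td$.

This is DBCD with the Proximal-Jacobi model and the default line search constants. Our $\Delta$ has the opposite sign to the one in the source.

**Greedy selection.** The recommended version of DBCD restricts step 1 to the $rm/P$ variables in each node that have the most negative scores, with default $r=0.1$. We need only one property of the scores. A score is negative if the variable violates its optimality condition, and zero otherwise.

**Cost.** Let $F^*=\min F$ and $G_t=F(w^t)-F^*$. We study $T(\delta)$, the first $t$ with $G_t\le\delta G_0$.

**Contributions.**

1. We prove $T(\delta)=O(\kappa^{3/2}\min\{P,\kappa\}^{1/2}\log(1/\delta))$ for steps 1–4 when $\mu\le L$. The proof amortizes short steps over many iterations.
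2. For $P\ge5$ and large $\kappa$, we construct squared hinge classifiers and partitions that match this bound simultaneously in $\kappa$, $P$ and $\delta$, with or without greedy selection.
3. We deduce a polynomial separation between test (1) and a known test based on local function values, with the direction rule unchanged.

## 3. Related Work

Table 1 places the result among known bounds.

| Method | Outer iterations, divided by $\log(1/\delta)$ | Source |
|---|---|---|
| Span-restricted feature-partitioned methods | $\Omega(\sqrt\kappa)$ | Chen et al. (2017) |
| Decoupled quadratic with curvature $L$ (proximal gradient) | $O(\kappa)$ | Nesterov (2013) |
| Exact block solves, fixed step $1/P$ | $O(P\kappa)$ | standard; see Lemma 1 |
| DBCD, analyzed one step at a time | $O(\kappa^2)$ | standard; see Lemma 1 |
| **DBCD, steps 1–4, $P\ge5$** | $\Theta(\kappa^{3/2}\min\{P,\kappa\}^{1/2})$ | Theorems 1 and 2 |

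*Table 1: Bounds for smooth, strongly convex losses.*

**Line search with quadratic models.** Tseng and Yun (2009) introduced test (1) for coordinate gradient descent, and Lee and Wright (2019) give explicit rates for general quadratic models. Such analyses bound every step size from below. For DBCD this gives $\alpha_t=\Omega(1/\kappa)$ and the $\kappa^2$ entry of the table. Yang and Pesavento (2017) also combine non-quadratic local models with an Armijo rule and prove convergence.

**Block-diagonal models.** Smith et al. (2018), Lee and Chang (2020), and Mendler-Dünner and Lucchi (2020) give rates for methods with block-diagonal quadratic models. Our extra factor $\sqrt{\kappa/P}$ comes from local models that are not quadratic.

**Parallel subspace correction.** Averaging exact local solutions, which means taking the step $1/P$, is classical (Ferris and Mangasarian, 1994; Tai and Xu, 2002). Park (2022) chooses the step by backtracking against local function values. The test in Section 6 is a variant of that idea, and we do not claim it as new.

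**Lower bounds.** Chen et al. (2017) adapt the chain construction of Nesterov (2004) to partitioned features. Our instance also contains a chain, but it is traversed repeatedly, and the line search is what makes each traversal slow. The use of a slow mode to sustain a fast oscillation recalls the zigzagging of steepest descent (Akaike, 1959). We know of no earlier lower bound for steps 1–4 that is superlinear in $\kappa$ at fixed $P$.

## 4. Motivation

This section is informal. Consider
$$\tfrac12\sum_{k=1}^K(b_k-\tfrac12)^2+\tfrac12\sum_{k=1}^K(1+b_{k+1}-Mb_k)_+^2,\qquad b_{K+1}=0,$$
where $M$ is a large multiple of $K$ and neighbouring variables lie on different nodes.

At $b=0$, the local solve moves $b_1$ to $\frac12$. Every other variable is held back by the preceding hinge and moves only about $1/M$. The first hinge contributes about $M/2$ to $\Delta$, although removing it gains only $\frac12$. Test (1) therefore accepts a step of order $1/M$. That step switches off the first hinge and frees $b_2$, and the same thing happens again. The chain takes $K$ iterations, which is of order $\sqrt\kappa$.

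To repeat this we add a slowly converging quadratic and three variables on which a unit step overshoots. The overshoot raises their part of the objective, but the slow quadratic gains enough for the step to be accepted. Two such steps reset the chain. Reducing the slow quadratic by a constant factor takes about $\kappa$ unit steps, so it now takes about $\kappa^{3/2}$ iterations. Replicating the chain across nodes supplies the factor $\sqrt P$.

## 5. Iteration complexity of DBCD

### 5.1 Upper bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $f$ be $\gamma$-strongly convex with $L$-Lipschitz gradient, and let $\lambda\ge0$ and $0\le\mu\le L$. For every partition, every $w^0$ and every $\delta\in(0,\frac12]$, steps 1–4 give*
$$T(\delta)\le C\,\kappa^{3/2}\min\{P,\kappa\}^{1/2}\log(1/\delta).$$

### 5.2 Lower bound

**Theorem 2.** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $P\ge5$, $\kappa\ge\kappa_0$, $\delta\in(0,\frac12]$, $\lambda>0$ and $\mu\ge0$. There are a squared hinge classification problem with $L/\gamma\le\kappa$ and $\mu\le\gamma$, and a partition of its features over $P$ nodes, such that steps 1–4 started at $w^0=0$ give*
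$$T(\delta)\ge c\,\kappa^{3/2}\min\{P,\kappa\}^{1/2}\log(1/\delta).$$
*Every example has at most one nonzero feature on each node. For any given $r\in(0,1]$, the problem can be chosen so that greedy selection with fraction $r$ produces the same iterates.*

On these instances each local problem splits into one-variable problems, so one cycle of exact coordinate minimization solves it. The features are scaled so that $\lambda$ and $\mu$ have little effect. We have not optimized the constants, and $c$ is very small.

### 5.3 The hard instance

Let $\varepsilon>0$ be a sufficiently small absolute constant, $K\ge1$ an integer and $Q\ge1$ a power of two. Put
$$A=K/\varepsilon,\qquad M=K/\varepsilon^2,\qquad V=\sqrt{15A}\,QM .$$
The variables are $\omega^1,\dots,\omega^Q\in\mathbb R^{K+3}$ and $v_1,v_2\in\mathbb R$. Let $\bar\omega$ be the mean of the $\omega^q$, and define the linear forms
$$(b_1,\dots,b_K,s_1,s_2,s_3)=\sum_{q=1}^Q\omega^q,\qquad b_{K+1}=0,\qquad \xi=\frac{v_1+v_2}{2V},$$
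$$r_k=s_3+b_{k+1}-Mb_k\quad(1\le k\le K),\qquad e_i=As_i-(A-1)\xi\quad(1\le i\le3).$$
Here $b$ is the chain, $s$ is the oscillator that resets it, and $\xi$ is the slow mode. Set
$$h=\frac12\sum_k\Big(b_k-\frac{s_3}2\Big)^2+\frac12\sum_k(r_k)_+^2+\frac A2(s_1+s_2+s_3)^2+\frac K2\|s\|^2+\frac12\sum_i(e_i)_+^2,$$
$$f_0=h+\frac\varepsilon2\sum_q\|\omega^q-\bar\omega\|^2+\frac{QM^2-1}2(v_1-v_2)^2+\frac{v_1^2+v_2^2}2. \tag{2}$$

Each $\omega^q$ occupies three nodes:

- the first holds its odd $b$-coordinates and its $s_1$-coordinate;
- the second holds its even $b$-coordinates and its $s_2$-coordinate;
- the third holds its $s_3$-coordinate.

The variables $v_1$ and $v_2$ get one node each, making $3Q+2$ nodes. Every scalar term of (2) involves at most one variable from each node.

The starting point has equal $\omega^q$, with $b=0$, $s=(1,1,1)$ and $v_1=v_2=V$. The appendix translates this point to the origin and writes (2) as a squared hinge loss.

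## 6. Recommended line search

Let $\Phi_p(w)$ be the optimal value of the local problem in step 1, and let
$$D(w)=\sum_p\big(F(w)-\Phi_p(w)\big).$$
Like $\Delta$, this is a sum of one locally computed scalar per node. We suggest using it in place of $\Delta$.

**Proposition 3.** *Under the assumptions of Theorem 1, replace $\Delta$ by $D$ in (1). Then $T(\delta)=O(\kappa\min\{P,\kappa\}\log(1/\delta))$.*

**Proof.** We use Lemma 1 of the appendix. By part (d) and convexity, every $\alpha\le1/P$ passes the new test. By parts (a) and (c), so does every $\alpha\le0.99/\kappa$. Hence $\alpha_t\ge0.49/\min\{P,\kappa\}$, and part (b) gives $G_{t+1}\le(1-\sigma\alpha_t/(2\kappa))G_t$. ∎

On the instances of Theorem 2 with $P\le\kappa$, this change reduces the number of outer iterations by a factor $\Omega(\sqrt{\kappa/P})$.

## 7. Conclusion

With exact solves over full blocks and $5\le P\le\kappa$, the worst-case iteration count of DBCD has order $\sqrt P\,\kappa^{3/2}\log(1/\delta)$. Its linear convergence theorem therefore cannot be sharpened to the proximal gradient rate, even for squared hinge classifiers. This worst-case statement does not conflict with the gains Mahajan et al. measured on real data.

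Our lower bound leaves open $P\le4$, the logistic loss and random partitions. Our upper bound does not cover partial working sets or inexact local solves.

## References

- H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 1959.
- Z. Chen, L. Luo and Z. Zhang. Communication lower bounds for distributed convex optimization: partition data on features. *AAAI*, 2017. arXiv:1612.00599.
- M. C. Ferris and O. L. Mangasarian. Parallel variable distribution. *SIAM J. Optim.*, 1994.
- C.-P. Lee and K.-W. Chang. Distributed block-diagonal approximation methods for regularized empirical risk minimization. *Machine Learning*, 2020.
- C.-P. Lee and S. J. Wright. Inexact successive quadratic approximation for regularized optimization. *Comput. Optim. Appl.*, 2019.
- D. Mahajan, S. S. Keerthi and S. Sundararajan. A distributed block coordinate descent method for training $l_1$ regularized linear classifiers. arXiv:1405.4544, 2014.
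- C. Mendler-Dünner and A. Lucchi. Randomized block-diagonal preconditioning for parallel learning. *ICML*, 2020. arXiv:2006.13591.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.
- J. Park. Additive Schwarz methods for convex optimization with backtracking. *Comput. Math. Appl.*, 2022.
- V. Smith, S. Forte, C. Ma, M. Takáč, M. I. Jordan and M. Jaggi. CoCoA: a general framework for communication-efficient distributed optimization. *JMLR*, 2018.
- X.-C. Tai and J. Xu. Global and uniform convergence of subspace correction methods for some convex optimization problems. *Math. Comp.*, 2002.
- P. Tseng and S. Yun. A coordinate gradient descent method for nonsmooth separable minimization. *Math. Program.*, 2009.
- Y. Yang and M. Pesavento. A unified successive pseudoconvex approximation framework. *IEEE Trans. Signal Process.*, 2017.

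## Appendix A. Proof of Theorem 1

Put $\Phi=\frac1P\sum_p\Phi_p=F-D/P$. An index $t$ denotes evaluation at iteration $t$. Define
$$E_t=F(w^t)-F(w^{t+1}),\qquad z^t=w^t+d^t/P .$$
The first lemma collects standard estimates.

**Lemma 1.** *At every $w$:*

*(a) $\Delta\ge D+\frac\gamma2\|d\|^2$.*

*(b) $D\ge(F(w)-F^*)/(2\kappa)$.*

*(c) Every $\alpha\le0.99/\kappa$ satisfies (1). Hence $\alpha_t\ge0.49/\kappa$.*

*(d) $F(w+d/P)\le\Phi(w)\le F(w)$.*

**Proof.** (a) Sum the inequalities $f(w+d_p)\ge f(w)+g^Td_p+\frac\gamma2\|d_p\|^2$ and use separability of $u$.

(b) Let $w^*$ be the minimizer and $\theta=\gamma/(L+\mu)\ge1/(2\kappa)$. Use the blocks of $e=\theta(w^*-w)$ as candidates in the local problems. Then
$$\begin{aligned}-D&\le g^Te+\tfrac{L+\mu}2\|e\|^2+u(w+e)-u(w)\\&\le\theta\big[g^T(w^*-w)+\tfrac\gamma2\|w^*-w\|^2+u(w^*)-u(w)\big]\le\theta\,(F^*-F(w)).\end{aligned}$$

(c) For $\alpha\le1$, part (a) gives $F(w+\alpha d)-F(w)\le-\alpha\Delta+\frac L2\alpha^2\|d\|^2\le-\alpha(1-\alpha\kappa)\Delta$.

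(d) The point $w+d/P$ is the average of the points $w+d_p$, and $F(w+d_p)\le\Phi_p(w)\le F(w)$. ∎

Call iteration $t$ *short* if $\alpha_t\le1/(4P)$, and *long* otherwise. In a short iteration, any movement of $z^t$ is paid for by a decrease of $\Phi$.

**Lemma 2.** *If $t$ is short, then $\frac{\gamma P}2\|z^{t+1}-z^t\|^2\le\Phi_t-\Phi_{t+1}$.*

**Proof.** Put $a=P\alpha_t\le1$. At $w^{t+1}$, consider the candidate $(1-a)d_p^t$ for node $p$. We have
$$w^{t+1}+(1-a)d_p^t=(1-a)(w^t+d_p^t)+az^t .$$
By convexity and Lemma 1(d), its local objective value is at most $(1-a)\Phi_p(w^t)+a\Phi_t$. By strong convexity, that value is at least
$$\Phi_p(w^{t+1})+\tfrac\gamma2\|d_p^{t+1}-(1-a)d_p^t\|^2 .$$
Average over $p$. The blocks are orthogonal and $d^{t+1}-(1-a)d^t=P(z^{t+1}-z^t)$, which gives the claim. ∎

**Lemma 3.** *If $t-1$ and $t$ are both short, then*
$$\Delta_t\le\tfrac1{16}\Delta_{t-1}+Y_t,\qquad Y_t=3\sqrt{P\kappa\,E_t\,(\Phi_{t-1}-\Phi_t)} .$$

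**Proof.** Define $H(i,j)=g_i^T(w^i-z^j)+u(w^i)-u(z^j)$. Convexity of $u$ and of $f$ gives, respectively,
$$H(t,t)\ge\Delta_t/P,\qquad H(i,j)\ge F(w^i)-F(z^j). \tag{3}$$

We first derive three estimates for any short iteration $t$. Write $\alpha=\alpha_t$ and $\psi(x)=F(w^t)-F(w^t+xd^t)$. This function is concave, with $\psi(0)=0$, $\psi(\alpha)=E_t$ and $\psi(1/P)\ge0$. Since $1/P\ge4\alpha$, concavity yields
$$\psi(2\alpha)\ge\tfrac23E_t,\qquad-\frac{E_t}{3\alpha}\le\psi'_+(\alpha)\le\frac{E_t}\alpha,$$
where $\psi'_+$ is the right derivative. The step $2\alpha$ was rejected, so $\psi(2\alpha)<2\sigma\alpha\Delta_t$. Therefore
$$E_t\le3\sigma\alpha\Delta_t\le\sigma\Delta_t/P. \tag{4}$$

Next, $z^t-w^{t+1}=(1/P-\alpha)d^t$. Bounding $u(z^t)-u(w^{t+1})$ below by the directional derivative of $u$ gives
$$H(t+1,t)\le(1/P-\alpha)\,\psi'_+(\alpha)\le3\sigma\Delta_t/P. \tag{5}$$

Finally, a convex function with $L$-Lipschitz gradient satisfies
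$$\|g(x)-g(x')\|^2\le2L\big[f(x)-f(x')-g(x')^T(x-x')\big]$$
(Nesterov, 2004, Theorem 2.1.5). Take $x=w^t$ and $x'=w^{t+1}$, and add the nonnegative number $u(w^t)-u(w^{t+1})+\alpha u'(w^{t+1};d^t)$ inside the bracket. This gives
$$\|g_{t+1}-g_t\|^2\le2L\big(E_t-\alpha\psi'_+(\alpha)\big)\le3LE_t. \tag{6}$$

Now let $t-1$ and $t$ both be short. Expanding the definition of $H$ shows that
$$H(t,t)-H(t+1,t)-H(t,t-1)+H(t+1,t-1)=(g_{t+1}-g_t)^T(z^t-z^{t-1}).$$
By (3) and Lemma 1(d), $H(t+1,t-1)\ge-E_{t-1}-E_t$. Apply (3)–(5) on the left, and (6) and Lemma 2 on the right. After multiplying by $P$ we obtain
$$(1-4\sigma)\Delta_t-4\sigma\Delta_{t-1}\le\sqrt{6P\kappa E_t(\Phi_{t-1}-\Phi_t)} .$$
Substituting $\sigma=0.01$ proves the lemma. ∎

**Counting iterations.** It suffices to bound $N=T(\frac12)$, since the bound can be reapplied from any iterate. Assume $G_0>0$. All sums below range over $t<N$.

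Put $\Theta=G_0/(4\kappa)$. By Lemma 1, $\Delta_t\ge\Theta$ for $t<N$. Also $\Delta_t\le E_t/(\sigma\alpha_t)$ and $\sum E_t\le G_0$. Lemma 1(c) therefore gives
$$N\le\sum\Delta_t/\Theta\le820\kappa^2. \tag{7}$$
This proves the theorem when $P\ge\kappa$. Assume from now on that $P\le\kappa$.

A long iteration has $\Delta_t\le400PE_t$, so there are at most $1600P\kappa$ of them. In a long iteration,
$$\Phi_{t+1}-\Phi_t\le F(w^t)-\Phi_t=D_t/P\le400E_t .$$
Since $\Phi_0-\Phi_N\le G_0$, the nonnegative decrements of $\Phi$ in short iterations sum to at most $401G_0$. By Cauchy–Schwarz, summing over consecutive short pairs,
$$\sum Y_t/\Theta\le12\sqrt{401}\,\sqrt P\,\kappa^{3/2}. \tag{8}$$

Let $x_t=\sqrt{\Delta_t/\Theta}\ge1$. For a consecutive short pair we have
$$x_t\le\tfrac12x_{t-1}+2Y_t/\Theta .$$
Indeed, if $x_t>x_{t-1}/2$, then Lemma 3 gives $x_t^2\le x_t^2/4+Y_t/\Theta$, and $x_t\le x_t^2$.

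Sum this inequality over a maximal run of short iterations starting at $t_0$. The length of the run is at most
$$\sum_{\rm run}x_t\le2x_{t_0}+4\sum_{{\rm run},\ t>t_0}Y_t/\Theta .$$
There are at most $1601P\kappa$ runs. By (7) and Cauchy–Schwarz, their initial values $x_{t_0}$ sum to at most $\sqrt{1601P\kappa\cdot820\kappa^2}$. Together with (8), this gives
$$N=O(P\kappa+\sqrt P\kappa^{3/2})=O(\sqrt P\kappa^{3/2}).\qquad∎$$

## Appendix B. Proof of Theorem 2

We first run the method on $f_0$ with $\lambda=\mu=0$. For a later limit argument, we allow a trial step that satisfies (1) with equality to be either accepted or rejected. Constants in $O(\cdot)$ do not depend on $\varepsilon$, $K$ or $Q$. Note that $1\le K=\varepsilon A$ and $A=\varepsilon M$.

Call a point *symmetric* if all $\omega^q$ are equal and $v_1=v_2$. The method preserves symmetry, because local minimizers are unique. At a symmetric point, $f_0=h+V^2\xi^2$. Call a symmetric point *loaded* if
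$$\xi>0,\qquad\xi\le e_i\le4\xi\ \text{ for all }i,\qquad-3\xi\le Mb_k\le0\ \text{ for all }k .$$
The starting point is loaded, with $\xi=1$.

**Lemma 4.** *If $\varepsilon$ is small enough, $K+2$ iterations take any loaded point to a loaded point and multiply $\xi$ by at least $1-3/(QM)^2$.*

**Proof.** The function $f_0$ is positively homogeneous of degree two, so we may start at $\xi=1$. Then $1\le s_i\le1+3/A$. The steps computed below maintain
$$1-3/(QM)^2\le\xi\le1,\qquad-3\le s_i\le1+3/A,\qquad-3/M\le b_k\le1. \tag{9}$$
These bounds imply $e_i\le4+O(\varepsilon)$.

**Local problems.** Moving one coordinate of one $\omega^q$ by $x$ moves the corresponding coordinate of $(b,s)$ by $x$. It also adds $\eta x^2/2$ to the second term of (2), where $\eta=\varepsilon(1-1/Q)$.

Call the value of $b_k$ or $s_i$ after one such optimal move its *target*. All $Q$ copies propose the same move. A step $\alpha$ therefore moves $(b,s)$ by $a=Q\alpha$ times its displacement to the targets. The trial values of $a$ are $Q,Q/2,\dots$, and they include $1$.

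The target of $b_k$ is the zero of the increasing function
$$z\mapsto z-\tfrac{s_3}2+(s_3+z-Mb_{k-1})_+-M(s_3+b_{k+1}-Mz)_++\eta(z-b_k), \tag{10}$$
where the first positive part is absent for $k=1$. The target of $s_i$ is also the zero of an increasing function. For $|z|\le3$, by (9), that function equals
$$A\Big[z+\sum_{l\ne i}s_l+\big(Az-(A-1)\xi\big)_++O(\varepsilon)\Big]. \tag{11}$$

Write $v=V\xi$. If $v_1$ is displaced by $x\in[-v/(QM^2),0]$, the derivative of its local objective is $QM^2x+v-\zeta$. Here $\zeta$ comes from the hinges $e_i$ and satisfies $0\le\zeta=O(A/V)=O(\varepsilon v)$. The optimal displacement is therefore $-(1-O(\varepsilon))v/(QM^2)$, and likewise for $v_2$. So a step changes $\xi$ to $\xi-a\nu$, where
$$(1-O(\varepsilon))/(QM)^2\le\nu\le1/(QM)^2. \tag{12}$$

**The test.** Let $\varphi(a)$ be the value of $h$ along the search ray, and put
$$\Gamma(a)=\frac{\varphi(a)-\varphi(0)}a-\sigma\varphi'(0).$$
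Since $a\le Q$, test (1) reads
$$\Gamma(a)\le2V^2\nu\big((1-\sigma)\xi-a\nu/2\big)=(29.7+O(\varepsilon))A .$$
A trial thus passes strictly if $\Gamma(a)\le29A$, and fails strictly if $\Gamma(a)\ge30A$.

Each coordinate of $(b,s)$ moves downhill for $h$, and the motion of $\xi$ contributes $O(A\nu)$ to $\varphi'(0)$. Hence
$$-\sigma\varphi'(0)\ge-O(\varepsilon A). \tag{13}$$

**The invariant.** Let $1\le j\le K+1$, and let $\tau$ be the sum of the values of $a$ accepted in the first $j-1$ iterations. We show by induction that, before iteration $j$,
$$\begin{gathered}\tau\le900(j-1)/M,\qquad1-4\tau\le s_i\le1+3/A,\\3/M\le b_k\le\tau\ \ (k<j),\qquad-3\le Mb_k\le2\tau\ \ (k\ge j).\end{gathered} \tag{14}$$
This holds for $j=1$. Whenever it holds, $\tau\le900\varepsilon^2\le\varepsilon$, so $s_i=1+O(\varepsilon)$ and $\varphi(0)=(4.5+O(\varepsilon))A$. The targets are then as follows.

- By (11), each $s_i$ has target $-2+O(\varepsilon)$.
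- For $k\le j$, both positive parts in (10) vanish at $z=(s_3/2+\eta b_k)/(1+\eta)$. So $b_k$ has target $\frac12+O(\varepsilon)$.
- For $k>j$, expression (10) equals $O(1)-M(1+O(\varepsilon))<0$ at $z=0$. At $z=2/M$ it is at least $\frac12-O(\varepsilon)>0$. So $b_k$ has its target in $(0,2/M)$.

Along the ray, $s_1+s_2+s_3=3-9a+O(\varepsilon(1+a))$. For $a\ge2$ this has absolute value at least $7a$. By (13), $\Gamma(a)\ge24.5Aa-3A>30A$, so every trial $a\ge2$ fails.

**Iterations $j=1,\dots,K$.** Consider the hinges along the ray for $0\le a\le1$.

- For $k<j$, $r_k$ is negative and decreasing.
- For $k>j$, both $r_k$ and its rate of change are $O(1)$.
- Each $e_i$ is at most $5$ and decreases at rate $O(A)$.
- The form $r_j$ starts at a value $\bar r\in[\frac12,5]$ and decreases at rate $\rho=(\frac12+O(\varepsilon))M$.

Thus $\varphi(a)$ is $\frac12(\bar r-a\rho)_+^2$ plus a function with derivative $O(A)$ on $[0,1]$. With $\theta=a\rho/\bar r$,
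$$\Gamma(a)=\bar r\rho\,\big(\sigma-\chi(\theta)\big)+O(A),\qquad\chi(\theta)=\begin{cases}1-\theta/2,&\theta\le1,\\1/(2\theta),&\theta\ge1.\end{cases}$$
We have $\bar r\rho\ge A/(6\varepsilon)$ and $\sigma=1/100$. For small $\varepsilon$, a trial $a\le1$ therefore passes strictly if $\theta\le40$ and fails strictly if $\theta\ge60$.

The trial $a=1$ has $\theta\ge M/15>60$. So the accepted step has $20<\theta<60$, and in particular $a\le900/M$. It increases $Mb_j$ by $(1+O(\varepsilon))a\rho\ge9$, so afterwards $b_j\ge3/M$.

The other parts of (14) follow from the targets. Each $s_i$ decreases by at most $4a$. Each $b_k$ with $k\le j$ increases by at most $a$. Each $Mb_k$ with $k>j$ becomes $(1-a)Mb_k+ax$ for some $x\in(0,2)$. This proves (14) for $j+1$.

**Iteration $K+1$.** All $r_k$ are now negative along the ray, and $\varphi(1)=(18+O(\varepsilon))A$. The square of $s_1+s_2+s_3$ contributes $(27+O(\varepsilon))A$ to $-\varphi'(0)$. The three hinges $e_i$ contribute at most $(36+O(\varepsilon))A$, and the remaining terms contribute $O(\varepsilon A)$. Hence
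$$\Gamma(1)\le(13.5+0.63+O(\varepsilon))A<29A .$$
The step $a=1$ is taken. It gives $s_i=-2+O(\varepsilon)$ and $b_k=\frac12+O(\varepsilon)$.

**Iteration $K+2$.** Expression (10) now equals $1+O(\varepsilon)$ at $z=0$. At $z=-2.5/M$ it is at most $O(1)-(\frac12-O(\varepsilon))M<0$. So each $b_k$ has its target in $(-2.5/M,0)$.

For $x=Az-(A-1)\xi\in[2,4]$, we have $z=1+O(\varepsilon)$, and (11) equals $A(x-3+O(\varepsilon))$. So the target of each $s_i$ has $x=3+O(\varepsilon)$, and it lies in $[1,1+3/A]$.

For $a\ge2$ the trial point has $s_1\ge1+2(a-1)\ge1+a$, hence $e_1\ge Aa$. Since $\varphi(0)=(18+O(\varepsilon))A$, inequality (13) gives $\Gamma(a)\ge A^2-10A>30A$. These trials fail.

For $a=1$ we have $\varphi(1)=(4.5+O(\varepsilon))A$. No hinge is active at $a=0$, so $-\varphi'(0)=(54+O(\varepsilon))A$. Thus $\Gamma(1)<0$, and the step $a=1$ is taken.

The accepted values of $a$ sum to at most $2+\varepsilon$, so (12) gives the bound on $\xi$ in (9) throughout. At the end, $e_i=3+O(\varepsilon)$ and $-2.5<Mb_k<0$. The final point is loaded. ∎

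**The number of iterations.** Fix $\varepsilon$ as in Lemma 4, and let
$$k=\big\lfloor(QM)^2\ln(1/\delta)/24\big\rfloor,\qquad N=(K+2)k\ge K^3Q^2\ln(1/\delta)/48 .$$
After $N$ iterations,
$$\xi^2\ge\big(1-3/(QM)^2\big)^{2k}\ge\exp\big(-12k/(QM)^2\big)\ge\sqrt\delta .$$
Also $\min f_0=0$, $f_0(w^N)\ge V^2\xi^2$ and $f_0(w^0)\le V^2+5A\le1.1V^2$. Therefore
$$G_N/G_0\ge\sqrt\delta/1.1>\delta. \tag{15}$$

**Padding.** Add dummy variables that start at zero, each with its own term $\frac12w_j^2$. Add enough that all $P\ge3Q+2$ nodes have equal size and $rm/P$ exceeds the number of original variables on any node. Dummy variables never move, so (15) is unaffected.

**Conditioning.** Since $\frac12(b_k-s_3/2)^2\ge b_k^2/4-s_3^2/8$, the ordinary squares in $h$ sum to at least $\frac14\|(b,s)\|^2$. Moreover,
$$\sum_q\|\omega^q\|^2=\|(b,s)\|^2/Q+\sum_q\|\omega^q-\bar\omega\|^2 .$$
So the ordinary squares in $f_0$ have total Hessian at least $\varepsilon I$. If every positive part is replaced by its argument, the total Hessian has norm $O(QM^2)$. This bounds the Lipschitz constant of $\nabla f_0$.

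**Conversion to a classifier.** Translate the starting point to the origin. There every $r_k$ and $e_i$ equals $1$, so each hinge term has the form $\frac12(1-x^Tw)_+^2$.

Each ordinary square has the form $\frac12(z-z_0)^2$, where $z$ is linear in $w$. Replace it by $J$ copies of
$$\tfrac12(1-p_+z)_+^2+\tfrac12(1+p_-z)_+^2,\qquad p_\pm=\sqrt{\frac1{2J}-\frac{z_0^2}{4J^2}}\pm\frac{z_0}{2J} .$$
We have $J(p_+^2+p_-^2)=1$ and $J(p_+-p_-)=z_0$. So the replacement equals the original square plus a constant on $[-1/p_-,1/p_+]$, an interval that exhausts $\mathbb R$ as $J\to\infty$. For large $J$, its second derivative lies in $[\frac13,1]$ wherever it exists.

The resulting function $f_J$ is a sum of $n$ squared hinges. Its condition number is $O(QM^2/\varepsilon)$, which is at most $C_0QK^2$ for an absolute constant $C_0$.

All iterates of a run on $f_0$ lie in a bounded level set, and the directions satisfy $\|d\|\le\|\nabla f_0\|/\varepsilon$. Hence one open ball contains the minimizer and all local solutions and trial points of all such runs. Fix $J$ so that $f_J-f_0$ is constant on this ball. By convexity, the two functions have the same runs and the same gaps. So (15) holds for $f_J$.

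**Restoring $\lambda$ and $\mu$.** For each term $\frac12(1-x^Tw)_+^2$ of $f_J$, create an example with an arbitrary label $c_i$ and feature vector $c_iRx$, where $R>0$. Use the variable $Rw$ and multiply the objective by $n$. The method then becomes the method for $f_J$ with parameters
$$\lambda_R=n\lambda/R,\qquad\mu_R=n\mu/R^2 .$$
The condition number is unchanged, and $\mu\le\gamma$ for large $R$.

By Lemma 1(c), the first $N$ step sizes have only finitely many possible values. Choose a sequence $R\to\infty$ along which they are constant. Strong convexity makes the local minimizers and the optimal value continuous in the current point and in $(\lambda_R,\mu_R)$.

The first $N$ iterates therefore converge to a run with $\lambda=\mu=0$. In that run, each accepted step satisfies (1), and each larger trial either violates (1) or satisfies it with equality. Such runs obey (15). Since (15) is strict, $G_N>\delta G_0$ for some large $R$, and monotonicity gives $T(\delta)>N$.

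**Greedy selection.** Each example has at most one nonzero feature per node, so the local problems are separable. A variable that satisfies its optimality condition thus has zero displacement, whether or not it is selected. Dummy variables always satisfy theirs. By the padding, the greedy rule selects every violating variable, so it produces the same direction.

**Choice of parameters.** Take $\kappa_0=C_0$. Let $Q$ be the largest power of two not exceeding $\min\{(P-2)/3,\ \kappa/C_0\}$, and let $K=\lfloor\sqrt{\kappa/(C_0Q)}\rfloor\ge1$. Then the condition number is at most $\kappa$, we have $Q=\Omega(\min\{P,\kappa\})$, and
$$K^3Q^2\ge\tfrac18(\kappa/C_0)^{3/2}\sqrt Q .$$
Substituting this into $T(\delta)>N\ge K^3Q^2\ln(1/\delta)/48$ proves Theorem 2. ∎
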